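\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{\bf Almost Global Convergence of the Invariant EKF for Landmark-Inertial SLAM: Tuning Conditions and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the continuous-time Invariant Extended Kalman Filter (IEKF) for landmark-inertial Simultaneous Localization and Mapping (SLAM), viewed as an observer with exact, unbiased measurements. We prove that the unmodified filter converges from almost every initial estimate, up to a constant translation and yaw. Each landmark must be seen persistently, possibly intermittently. The tuning must be isotropic, with positive accelerometer and landmark variances and a sufficiently small gyroscope variance. If the process noise is transported by the adjoint of the estimate, we also need prescribed bounds on the motion and on the initial velocity and relative position estimates, but none on the initial attitude. For constant gains and identical, permanently visible landmarks, we obtain an algebraic criterion for almost global stability. It gives an explicit tuning inequality for the isotropic steady-state IEKF, which any positive variances satisfy once there are enough landmarks. Some condition is needed: with a large vertical accelerometer variance, the steady-state IEKF is locally exponentially stable, yet its attitude error rotates forever from an open set of initial conditions.
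\end{abstract}

\section{Introduction}
A robot equipped with an Inertial Measurement Unit (IMU) and a sensor of relative landmark positions can estimate its motion and a map, up to a translation and a rotation about the vertical. A standard solution to this landmark-inertial SLAM problem is the IEKF \cite{BMS,BB17,BB15}. The same filter is used on legged robots, with contact points as landmarks \cite{Hartley}. It recovers well from large initial errors in practice, but its stability theory is local \cite{BB17}.

This gap has motivated observers designed for global analysis. Boughellaba, Berkane and Tayebi \cite{BBT} identify two obstacles: the IEKF gain comes from a linearization, and gravity couples the attitude and translation errors on $SE_{2+n}(3)$. They add gravity as an auxiliary state and obtain almost global asymptotic stability (AGAS) with constant gains. Saha, van Goor, Franchi and Banavar \cite{Saha} remove the extra state by means of the synchronous design of \cite{vGHM}, in which the gains are matched so that the errors form a cascade. Later work covers camera measurements \cite{BTFB} and intermittent satellite positioning \cite{Saha2}. A general approach through immersion in a linear system is given in \cite{Liu}, and earlier almost global results for velocity-aided attitude estimation appear in \cite{HMH}. These results concern specially designed observers. They do not tell us whether the IEKF itself converges almost globally.

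In the present paper, we answer this question for landmark-inertial SLAM with exact, unbiased measurements in continuous time.
\begin{enumerate}
\item With isotropic tuning, positive accelerometer and landmark variances, and a small gyroscope variance, the IEKF converges from almost every initial estimate under persistent, intermittent sightings (Theorem \ref{t1}). No state, reset or correction is added. For the usual estimate-dependent process noise, the result is semi-global in the translational variables and requires bounded motion.
\item For identical, permanently visible landmarks, two inequalities on the constant gains imply AGAS (Theorem \ref{t2}). They contain the design of \cite{Saha} as a special case and give an explicit tuning rule for the steady-state IEKF (Theorem \ref{t3}(i)).
\item With a large vertical accelerometer variance, the steady-state IEKF fails on an open set, however small the gyroscope variance is (Theorem \ref{t3}(ii)). Autonomous error dynamics and a Kalman gain therefore do not imply almost global convergence.
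\end{enumerate}
To our knowledge, these are the first almost global guarantees for the unmodified IEKF in inertial SLAM.

The first result uses Friedland's separation of a constant parameter from a Kalman filter \cite{Friedland}. The associated change of variables is a time-varying form of the shift used in \cite{vGHM,Saha}. Our observation is that the Riccati equation produces this shift by itself, with an error of the order of the gyroscope variance $q$, while the attitude gain remains at least of order $\sqrt q$. The second result uses a Popov-type integral identity, in the manner of \cite{BW}.

\section{Preliminaries}
We write $|\cdot|$ for Euclidean and operator norms, and $[x]_\times y=x\times y$. On $(\mathbb R^3)^m$, a matrix $S$ with $m$ columns acts as $S\otimes I_3$, while rotations and cross products act on each block. These actions commute. For $x\in(\mathbb R^3)^m$, $[x]_\times$ is the stack of the matrices $[x_j]_\times$.

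The unit of length is chosen so that gravity satisfies $|g|=1$, and $\Pi:=I_3-gg^\top$. The distance $\dist(R_1,R_2)$ is the rotation angle of $R_2^\top R_1$. If $\dot R_j=[\Omega_j]_\times R_j$, this distance changes at rate at most $|\Omega_1-\Omega_2|$.

We use two standard facts.
\begin{itemize}
\item[(F1)] Let $(S,L(t))$ be bounded and uniformly completely observable, and let $Q_0$ and $\Lambda(0)$ be positive definite. Then the solution of $\dot\Lambda=S\Lambda+\Lambda S^\top+Q_0-\Lambda L^\top L\Lambda$ is bounded, and $S-\Lambda L^\top L$ is uniformly exponentially stable \cite{Bucy}.
\item[(F2)] If the linearization of a smooth vector field at an equilibrium has an eigenvalue with positive real part, the solutions converging to that equilibrium start in a null set. This follows from the center-stable manifold theorem \cite{Shub}.
\end{itemize}

\section{Problem Statement}
The rigid body and the $n$ static landmarks obey
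\begin{equation}
\dot R=R[\omega]_\times,\quad \dot v=g+Ra,\quad \dot p=v,\quad \dot p_i=0,\qquad y_i=R^\top(p-p_i),
\end{equation}
where the IMU signals $\omega,a$ are locally integrable. With innovations $\tilde y_i:=\hat Ry_i-\hat p+\hat p_i$, consider the observer on $SE_{2+n}(3)$
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat R}&=\hat R[\omega]_\times+[\sigma]_\times\hat R,&
\dot{\hat v}&=g+\hat Ra+\sigma\times\hat v+\Delta_v,\\
\dot{\hat p}&=\hat v+\sigma\times\hat p+\Delta_p,&
\dot{\hat p}_i&=\sigma\times\hat p_i+\Delta_i .
\end{aligned}
\end{equation}
The right-invariant EKF is the choice
\begin{equation}\label{iekf}
\col(\sigma,\Delta_v,\Delta_p,\Delta_1,\dots,\Delta_n)=PH^\top W\tilde y,\qquad
\dot P=AP+PA^\top+Q-PH^\top WHP .
\end{equation}
For a linearized error $\xi=(\theta,\xi_v,\xi_p,\xi_1,\dots,\xi_n)$, the matrices are given by
\[
A\xi=(0,\,g\times\theta,\,\xi_v,\,0,\dots,0),\qquad (H\xi)_i=\xi_p-\xi_i .
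\]
The matrix $W(t)=\diag(w_1(t),\dots,w_n(t))$ contains the inverse measurement variances, with $w_i(t)=0$ when landmark $i$ is not seen. The \emph{isotropic tuning} is
\begin{equation}\label{tune}
Q=qBB^\top+\diag(0,q_a,0,q_1,\dots,q_n)\otimes I_3,\qquad P(0)=\diag(\kappa_0,P_x)\otimes I_3,
\end{equation}
where $q,q_a,q_i,\kappa_0>0$ and $P_x$ is positive definite. We consider two choices of $B$:
\begin{itemize}
\item \emph{transported noise}: $B=\col(I_3,[\hat v]_\times,[\hat p]_\times,[\hat p_1]_\times,\dots,[\hat p_n]_\times)$, obtained by mapping the sensor noise through the adjoint of the estimate, as in \cite{Hartley};
\item \emph{constant noise}: $B=\col(I_3,0,\dots,0)$, for which the gain does not depend on the estimate.
\end{itemize}
All variances are design parameters, and the analysis is deterministic.

\begin{asm}\label{a1}
The functions $w_i\ge0$ are measurable and bounded. There exist $T_0,w_0>0$ such that $\int_t^{t+T_0}w_i\ge w_0$ for all $i$ and all $t\ge0$.
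\end{asm}

As in \cite{BBT}, we use ego-centric variables. Let $x:=(v,p-p_1,\dots,p-p_n)$, define $\hat x$ in the same way, and set
\[
\tilde R:=R\hat R^\top,\qquad \bar g:=\tilde Rg,\qquad \tilde x:=x-\tilde R\hat x=(\tilde v,\tilde x_1,\dots,\tilde x_n).
\]
Let $b:=(1,0,\dots,0)^\top\in\mathbb R^{n+1}$, let $S$ map $(v,r_1,\dots,r_n)$ to $(0,v,\dots,v)$, and let $\Delta_x:=(\Delta_v,\Delta_p-\Delta_1,\dots,\Delta_p-\Delta_n)$. Differentiation gives
\begin{equation}\label{err}
\dot{\tilde R}=-\tilde R[\sigma]_\times,\quad
\dot{\bar g}=\tilde R(g\times\sigma),\quad
\dot{\tilde x}=S\tilde x+b\otimes(g-\bar g)-\tilde R\Delta_x,\quad
\tilde y_i=\tilde R^\top\tilde x_i .
\end{equation}
We say that the observer \emph{converges} if $(\bar g,\tilde x)\to(g,0)$ exponentially and both $\tilde R$ and $p-\tilde R\hat p$ tend to constants. The pose and the map are then recovered up to a constant translation and yaw. Our objective is to determine when this holds from almost every initial estimate.

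\section{Observer Analysis}
\subsection{Time-varying gains}
Let $L(t):=W(t)^{1/2}[\,0~~I_n\,]$ and $Q_0:=\diag(q_a,q_1,\dots,q_n)$. Let $\Lambda(0)$ be the image of the covariance $P_x$ in the ego-centric variables. The following signals are used only in the analysis:
\begin{equation}\label{aux}
\begin{aligned}
\dot\Lambda&=S\Lambda+\Lambda S^\top+Q_0-\Lambda L^\top L\Lambda,& F&:=S-\Lambda L^\top L,\\
\dot\nu&=F\nu+b,\quad \nu(0)=0,& h&:=L\nu,\\
\dot\kappa&=q-|h|^2\kappa^2,\quad \kappa(0)=\kappa_0,& \lambda&:=\kappa|h|^2 .
\end{aligned}
\end{equation}
Thus $\Lambda$ is the covariance of a filter that knows the attitude, and $\nu$ is the response of that filter to a gravity error. Below, $c$ and $C$ denote positive constants that may change from line to line and are independent of time and of $q\in(0,1]$.

\begin{lem}\label{l1}
Under Assumption \ref{a1}, the signals $\Lambda,\nu,h$ are bounded, and the transition matrix of $F$ is bounded by $C_0e^{-c_0(t-s)}$ for $t\ge s$. Moreover,
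\begin{equation}\label{kap}
c\sqrt q\le\kappa\le C,\qquad e^{-\int_s^t\lambda}\le Ce^{-c_1\int_s^t\kappa}\quad(t\ge s).
\end{equation}
The constants $C_0,c_0,c_1>0$ are independent of $q$.
\end{lem}
\begin{proof}
In each window of length $T_0$, one has $w_i\ge w_0/(2T_0)$ on a set whose measure is bounded below. For polynomials $f$ of degree at most two with a unit coefficient vector, the measure of $\{s\in[0,T_0]:|f(s)|\le\epsilon\}$ tends to zero uniformly as $\epsilon\to0$. Hence
\begin{equation}\label{poly}
\int_0^{T_0}w_i(t+s)(f_0+f_1s+f_2s^2)^2\,ds\ge c\,(f_0^2+f_1^2+f_2^2).
\end{equation}
This shows that $(S,L)$ is uniformly completely observable, and (F1) gives the first assertions.

On $[t,t+T_0]$, compare $\dot\nu=S\nu+b-\Lambda L^\top h$ with the solution of $\dot\nu^\circ=S\nu^\circ+b$, $\nu^\circ(t)=\nu(t)$. One has $|\nu-\nu^\circ|\le C\|h\|_{L^2}$, and hence $\|L\nu^\circ\|_{L^2}\le C\|h\|_{L^2}$. Each landmark component of $\nu^\circ$ is quadratic with leading coefficient $1/2$. By \eqref{poly},
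\begin{equation}\label{pe}
\int_t^{t+T_0}|h|^2\ge c .
\end{equation}

By comparison, $\kappa\ge\min(\kappa_0,\sqrt q/\sup|h|)$. If $\kappa\ge K$ throughout a window, integrating $\frac{d}{dt}\kappa^{-1}=|h|^2-q\kappa^{-2}$ gives $K^{-1}\ge c-T_0K^{-2}$, which is false for large $K$. Since $\dot\kappa\le1$, it follows that $\kappa\le C$. Consequently $|\dot\kappa/\kappa|\le C$, so $\kappa$ varies by a bounded factor on each window. Summing \eqref{pe} over windows gives $\int_s^t\lambda\ge c_1\int_s^t\kappa-C$.
\end{proof}

The next lemma identifies the IEKF gain up to terms of order $q$. Set $Y:=W^{1/2}\tilde y=\tilde R^\top L\tilde x$ and $H_\theta:=h\otimes[g]_\times$.

\begin{lem}\label{l2}
Under Assumption \ref{a1}, the corrections \eqref{iekf}--\eqref{tune} have the form
\begin{equation}\label{gain}
\sigma=\kappa H_\theta^\top Y+J_1Y,\qquad \Delta_x=\Lambda L^\top Y+\nu\otimes(g\times\sigma)+J_2Y,
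\end{equation}
where $J=(J_1,J_2)$ depends on the estimate only through the past of $\hat x$. For each $\rho'>0$ there is $C$ such that, for all sufficiently small $q$ and all histories bounded by $\rho'$ on $[0,t]$,
\begin{equation}\label{Jb}
|J(t)|\le Cq,\qquad |J^{(1)}(t)-J^{(2)}(t)|\le Cq\sup_{[0,t]}|\hat x^{(1)}-\hat x^{(2)}| .
\end{equation}
For constant noise, $J$ is independent of $\hat x$, and no bound on $\hat x$ is needed.
\end{lem}
\begin{proof}
Let $\xi_x:=(\xi_v,\xi_p-\xi_1,\dots,\xi_p-\xi_n)$ and $\zeta:=\xi_x-\nu\otimes(g\times\theta)$. The linear model and its Riccati equation close in the variables $(\theta,\zeta)$. The weighted output matrix is $\mathcal H=[H_\theta~~L]$, and \eqref{aux} gives
\[
\dot\theta=0,\qquad \dot\zeta=F\zeta+\Lambda L^\top(H_\theta\theta+L\zeta).
\]
The system matrix is therefore $\mathcal F+\mathcal P_0\mathcal H^\top\mathcal H$, where $\mathcal F:=\diag(0,F)$ and $\mathcal P_0:=\diag(0,\Lambda)$. The gyroscope noise matrix is $\mathcal B=\col(I_3,B_\zeta)$, with $B_\zeta=[\hat x-\nu\otimes g]_\times$ for transported noise and $B_\zeta=-[\nu\otimes g]_\times$ for constant noise.

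Write the covariance as $\mathcal P_0+\mathcal P_1$. Subtracting the equation for $\Lambda$ yields
\[
\dot{\mathcal P}_1=\mathcal F\mathcal P_1+\mathcal P_1\mathcal F^\top+q\mathcal B\mathcal B^\top-\mathcal P_1\mathcal H^\top\mathcal H\mathcal P_1,\qquad
\mathcal P_1=:\begin{bmatrix}\Theta&M^\top\\M&\Sigma\end{bmatrix}.
\]
Let $N:=(\Theta-\kappa I_3)\Pi$. Since $H_\theta\Pi=H_\theta$, formula \eqref{gain} holds with
\[
J_1=NH_\theta^\top+M^\top L^\top,\qquad J_2=MH_\theta^\top+\Sigma L^\top .
\]
Using $H_\theta^\top H_\theta=|h|^2\Pi$ and $N^\top\Pi=\Pi N$, we obtain
\begin{align*}
\dot\Sigma&=F\Sigma+\Sigma F^\top+qB_\zeta B_\zeta^\top-J_2J_2^\top,\\
\dot M&=FM-\lambda M\Pi-\kappa\Sigma L^\top H_\theta+qB_\zeta-J_2J_1^\top,\\
\dot N&=-\lambda(I_3+\Pi)N-\kappa\big(M^\top L^\top H_\theta+H_\theta^\top LM\Pi\big)-J_1J_1^\top\Pi,
\end{align*}
with zero initial values.

Let $\|\cdot\|$ be the supremum on $[0,t]$, and let $m:=\|\Sigma\|+\|M\|+\|N\|$, so that $\|J\|\le Cm$. The homogeneous parts of the first two equations are uniformly exponentially stable, because the term $-\lambda M\Pi$ only adds a contraction on the right. For the third equation, \eqref{kap} gives $\int_0^te^{-\int_s^t\lambda}\kappa(s)\,ds\le C$ and $1\le Cq^{-1/2}\kappa$. Variation of constants now shows that
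\[
\|\Sigma\|\le C(q+m^2),\quad \|M\|\le C(\|\Sigma\|+q+m^2),\quad \|N\|\le C(\|M\|+q^{-1/2}m^2).
\]
Thus $m\le C(q+q^{-1/2}m^2)$. Since $m$ starts at zero and is continuous in $t$, it stays below $2Cq$ whenever $4C^2\sqrt q<1$.

For two histories, apply the same estimates to the differences, whose total norm we call $m'$. The quadratic terms differ by at most $Cqm'$, so $m'\le Cq\|\hat x^{(1)}-\hat x^{(2)}\|+C\sqrt q\,m'$. This proves \eqref{Jb}.
\end{proof}

Now define the nonlinear counterpart of $\zeta$,
\[
z:=\tilde x-\nu\otimes(g-\bar g).
\]
Substitute \eqref{gain} into \eqref{err}. The two terms $\nu\otimes\dot{\bar g}$ in $\dot z$ cancel, and $L\tilde x=Lz+h\otimes(g-\bar g)$. This gives the exact equations
\begin{equation}\label{cl}
\dot z=Fz+f_2,\qquad \dot{\tilde R}=[\Omega]_\times\tilde R,\qquad
\Omega=\bar g\times(\lambda g+\kappa h^\top Lz)+f_1,
\end{equation}
where $f_j:=-\tilde RJ_j\tilde R^\top L\tilde x$. Apart from the terms $f_j$, which carry a factor $q$, the IEKF is a stable linear system driving a gradient flow on the sphere. We can now state the main result.

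\begin{thm}\label{t1}
Consider the IEKF \eqref{obs}--\eqref{tune} under Assumption \ref{a1}. Fix $W(\cdot)$ and all tuning parameters except $q$.
\begin{enumerate}
\item[(i)] For constant noise, there is $q^*>0$ such that, for every $q\in(0,q^*]$ and every motion, the filter converges from almost every initial estimate.
\item[(ii)] For transported noise and every $\rho>0$, there is $q^*(\rho)>0$ such that, for every $q\in(0,q^*(\rho)]$ and every motion with $\sup_t|x(t)|\le\rho$, the filter converges from almost every initial estimate with $|\hat x(0)|\le\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{apA}.
\end{proof}

Neither statement restricts the initial attitude error or requires a small initial attitude variance. The landmarks need not be seen together, and there may be intervals during which none is seen.

\subsection{Constant gains}
The thresholds in Theorem \ref{t1} are not explicit. We obtain explicit ones in the setting of \cite{BBT}, where all landmarks remain visible. Let $\bar y:=\frac1n\sum_i\tilde y_i$, and consider \eqref{obs} with
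\begin{equation}\label{cg}
\begin{gathered}
\sigma=k_3\,\bar y\times g,\qquad \Delta_v=(k_2\Pi+l_2gg^\top)\bar y,\\
\Delta_p-\Delta_i=(k_1\Pi+l_1gg^\top)\bar y+k_0(\tilde y_i-\bar y).
\end{gathered}
\end{equation}
Here $k_0>0$, and $\Delta_p$ is any fixed linear function of $\bar y$. The cost of this observer is linear in $n$.

Let $e:=\frac1n\sum_i\tilde x_i$. The deviations $\tilde x_i-e$ decay at rate $k_0$. With $e_\parallel:=\bar g\bar g^\top e$ and $e_\perp:=e-e_\parallel$, the remaining errors obey
\begin{equation}\label{red}
\dot e=\tilde v-k_1e_\perp-l_1e_\parallel,\qquad
\dot{\tilde v}=g-\bar g-k_2e_\perp-l_2e_\parallel,\qquad
\dot{\bar g}=k_3e_\perp .
\end{equation}
The horizontal and vertical characteristic polynomials at the desired equilibrium $(0,0,g)$ are
\[
\chi_h(s)=s^3+k_1s^2+k_2s+k_3,\qquad \chi_v(s)=s^2+l_1s+l_2 .
\]
When both are Hurwitz, this equilibrium is locally exponentially stable, and there is exactly one other equilibrium, with $\bar g=-g$. Define
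\[
\alpha:=k_1l_1-k_2-l_2,\qquad \beta:=k_2l_2-k_3l_1 .
\]

\begin{thm}\label{t2}
Let $\chi_h$ and $\chi_v$ be Hurwitz.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{crit}
\beta>0\quad\text{and}\quad\alpha>-2\sqrt\beta .
\end{equation}
Then every solution of \eqref{red} tends to an equilibrium, the desired equilibrium is AGAS, and the observer converges from almost every initial estimate.
\item[(ii)] If $l_2\ge k_2+k_1l_1$ and \eqref{crit} fails, then \eqref{red} has a nonconstant periodic solution.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{apB}.
\end{proof}

In the range $l_2\ge k_2+k_1l_1$, condition \eqref{crit} is therefore necessary and sufficient for all solutions to tend to equilibria. The observer of \cite{Saha} is the case $\chi_h=(s+k_3/l_2)\chi_v$. There $\beta=l_2^2$ and $\alpha=l_1^2-2l_2$, so \eqref{crit} holds.

Now take constant noise, $w_i\equiv w>0$ and $q_i=q_\ell>0$. Allow a separate vertical accelerometer variance by replacing the block $q_aI_3$ in \eqref{tune} with $q_a\Pi+q_zgg^\top$, where $q_z>0$. The observable part of the Riccati equation splits into the deviations, two horizontal triple integrators and one vertical double integrator. The yaw is uncorrelated with these blocks. The gain converges to a constant of the form \eqref{cg}, which defines the \emph{steady-state IEKF}.

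The return-difference identity for the Kalman filter \cite{AM} reads here
\[
|\chi_h(\mathrm i\varpi)|^2=\varpi^6+wq_\ell\varpi^4+nwq_a\varpi^2+nwq,\qquad
|\chi_v(\mathrm i\varpi)|^2=\varpi^4+wq_\ell\varpi^2+nwq_z,
\]
with both polynomials Hurwitz. Together with the scalar equation for the deviations, this gives
\begin{equation}\label{kal}
\begin{gathered}
k_0^2=k_1^2-2k_2=l_1^2-2l_2=wq_\ell,\\
k_2^2-2k_1k_3=nwq_a,\qquad k_3^2=nwq,\qquad l_2^2=nwq_z .
\end{gathered}
\end{equation}

\begin{thm}\label{t3}
Consider the steady-state IEKF just defined.
\begin{enumerate}
\item[(i)] The conclusions of Theorem \ref{t2}(i) hold if $q_z=q_a$ and, in any units,
\begin{equation}\label{rule}
|g|^2\,q\left(\frac{q_\ell}{n}+2\sqrt{\frac{q_a}{nw}}\right)\le4q_a^2 .
\end{equation}
\item[(ii)] Fix $n,w,q_\ell,q_a$ and $\bar q>0$. For all sufficiently large $q_z$ and every $q\in(0,\bar q]$, the desired equilibrium is locally exponentially stable, but there is a nonempty open set of initial estimates for which $|\dot{\bar g}(t)|\ge\frac12\sqrt{l_2}$ for all $t\ge0$. The filter does not converge from this set.
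\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{apC}.
\end{proof}

The left side of \eqref{rule} tends to zero as $n$ grows. For any fixed isotropic variances, enough landmarks therefore make the steady-state IEKF almost globally stable.

\section{Numerical Examples}
The following examples evaluate the criteria directly. Take $|g|=9.81\,\mathrm{m/s^2}$ and the noise densities
\[
\sqrt q=1.7\times10^{-4}\,\mathrm{rad/s/\sqrt{Hz}},\qquad \sqrt{q_a}=2\times10^{-3}\,\mathrm{m/s^2/\sqrt{Hz}} .
\]
Let $q_\ell=10^{-6}\,\mathrm{m^2/s}$ and $1/w=1.25\times10^{-4}\,\mathrm{m^2s}$. The latter is the continuous-time equivalent of a $5$\,cm standard deviation at $20$\,Hz. Then \eqref{rule} holds for every $n\ge4$.

Next, take $\chi_h=s^3+2s^2+2s+1$ and $\chi_v=s^2+\sqrt2\,\varpi_vs+\varpi_v^2$, with $\varpi_v\ge2+\sqrt2$. Both parts of Theorem \ref{t2} apply, and \eqref{crit} becomes
\[
(\varpi_v-\sqrt2)^4<4(2\varpi_v^2-\sqrt2\,\varpi_v).
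\]
Every solution tends to an equilibrium for $\varpi_v=5$, whereas a periodic solution exists for $\varpi_v=5.1$.

\section{Conclusions}
For suitable isotropic tunings, the continuous-time IEKF solves landmark-inertial SLAM from almost every initial attitude, even with intermittent sightings. Its Riccati equation approximately produces the decoupling that earlier observers impose by design. The counterexample shows that this behavior depends on the tuning and does not follow from invariance alone.

We have not determined whether isotropic tuning suffices for every gyroscope variance, or whether the bound on $\hat x(0)$ in Theorem \ref{t1}(ii) can be removed. Sampled updates, IMU biases and zero landmark variances are also outside the present results.

\appendix
\section{Proof of Theorem \ref{t1}}\label{apA}
Let $\phi\in[0,\pi]$ be the angle between $\bar g$ and $g$. We first bound the solutions. We then show that a solution converges unless $\bar g$ stays near $-g$, and that this happens only on a null set. In case (ii), constants may depend on $\rho$. Small parameters are chosen in the order $\delta$, $\eta$, $q$.

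Whenever Lemma \ref{l2} applies,
\begin{equation}\label{fb}
|f_1|+|f_2|\le Cq(|z|+\phi).
\end{equation}
For small $q$, Lemma \ref{l1} and Gronwall's inequality give
\begin{equation}\label{zb}
|z(t)|\le C_0e^{-c_0t/2}|z(0)|+Cq .
\end{equation}
In case (i), this holds for all solutions. In case (ii), $|z(0)|\le2\rho$. As long as $|z|\le2C_0\rho+1$, the identity
\begin{equation}\label{xh}
\hat x=\tilde R^\top\big(x-z-\nu\otimes(g-\bar g)\big)
\end{equation}
bounds $\hat x$ by a constant $\rho'$, so Lemma \ref{l2} applies. For small $q$, \eqref{zb} then prevents $|z|$ from reaching $2C_0\rho+1$. In both cases, the ego-centric filter exists for all $t\ge0$ and satisfies \eqref{Jb}, \eqref{fb} and \eqref{zb}.

\begin{lem}\label{l3}
For each $\delta\in(0,\frac12]$, the following holds if $\eta$ and $q$ are small enough. If $|z|\le\eta$ on $[t_0,\infty)$ and $\phi(t_0)\le\pi-\delta$, then the filter converges.
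\end{lem}
\begin{proof}
By \eqref{cl},
\begin{equation}\label{gb}
\dot{\bar g}=(I_3-\bar g\bar g^\top)(\lambda g+\kappa h^\top Lz)+f_1\times\bar g .
\end{equation}
Since $q\le C\sqrt q\,\kappa$, it follows that, almost everywhere,
\begin{equation}\label{phi}
\dot\phi\le-\lambda\sin\phi+C\kappa(|z|+\sqrt q\,\phi).
\end{equation}
While $\phi\le\pi-\delta/2$, one has $\sin\phi\ge c_\delta\phi$ with $0<c_\delta\le1$. By \eqref{kap}, this gives $\phi(t)\le\phi(t_0)+C_\delta(\eta+\sqrt q)$. For small $\eta$ and $q$, the value $\pi-\delta/2$ is therefore never reached.

Put $\epsilon:=\frac12\min(c_0,c_\delta c_1\inf\kappa)>0$. Let $\Phi$ and $Z$ be the suprema of $e^{\epsilon(s-t_0)}\phi(s)$ and $e^{\epsilon(s-t_0)}|z(s)|$ over $[t_0,t]$. Variation of constants yields
\[
\Phi\le C\phi(t_0)+C_\delta(Z+\sqrt q\,\Phi),\qquad Z\le C|z(t_0)|+Cq(Z+\Phi).
\]
For small $q$, we obtain $\Phi+Z\le C_\delta(\phi(t_0)+|z(t_0)|)$ uniformly in $t$. Thus $\phi$, $z$, $\tilde x$ and $\Omega$ decay exponentially, and $\tilde R$ has a limit.

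It remains to treat the translation. By \eqref{gain}, the linear closed-loop equation for $(g\times\theta,\zeta)$ satisfies the same estimates, with $|g\times\theta|$ in place of both $\phi$ and $\sin\phi$. Its matrix $\mathcal A_c(t)$ is therefore uniformly exponentially stable. The covariance block $V$ between $\xi_1$ and $(g\times\theta,\zeta)$ obeys $\dot V=V\mathcal A_c^\top+Q_V$, where $|Q_V|\le C(1+|\hat p_1|)$. Moreover, $|\Delta_1|\le C|V||Y|$. For $\tilde p_1:=p_1-\tilde R\hat p_1$, one has $\dot{\tilde p}_1=-\tilde R\Delta_1$, and so
\[
|\dot{\tilde p}_1(t)|\le K e^{-\epsilon t}\Big(1+\sup_{[0,t]}|\tilde p_1|\Big)
\]
for some $K$ depending on $q$ and on the solution. Gronwall's inequality shows that $\tilde p_1$ is bounded and converges. Hence $p-\tilde R\hat p=\tilde p_1+\tilde x_1$ converges.
\end{proof}

Call a solution \emph{trapped after $T$} if $|z|\le\eta$ and $\phi>\pi-\delta$ on $[T,\infty)$. For two solutions along the same motion, write $f^\sharp:=f^{(1)}-f^{(2)}$ for the difference of any quantity $f$.

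\begin{lem}\label{l4}
Let $t_*:=T$ in case (i) and $t_*:=0$ in case (ii). Consider two solutions trapped after $T$ with $z^\sharp(t_*)=0$, and set $d(t):=\sup_{[t_*,t]}\dist(\tilde R^{(1)},\tilde R^{(2)})$. If $\delta,\eta,q$ are small enough, independently of $T$, then
\begin{equation}\label{cone}
|\bar g^\sharp(T)|\le C\sqrt q\,d(T).
\end{equation}
\end{lem}
\begin{proof}
The constants in this proof are independent of $\delta\le\frac12$, $\eta\le1$ and $T$. From \eqref{Jb}, and \eqref{xh} in case (ii),
\[
|f_1^\sharp(t)|+|f_2^\sharp(t)|\le Cq\Big(d(t)+\sup_{[t_*,t]}|z^\sharp|\Big).
\]
Since $\dot z^\sharp=Fz^\sharp+f_2^\sharp$ and $z^\sharp(t_*)=0$, for small $q$ we get
\begin{equation}\label{diff}
|z^\sharp(t)|+|f_1^\sharp(t)|\le Cq\,d(t)\qquad(t\ge t_*).
\end{equation}

For $t\ge T$, use the coordinate $u:=\Pi\bar g$. Then $|u|\le\delta$, $g^\top\bar g=-\sqrt{1-|u|^2}$ and $|\bar g^\sharp|\le2|u^\sharp|$. The term $\lambda g$ in \eqref{gb} contributes $\lambda\sqrt{1-|u|^2}\,u$ to $\dot u$. Therefore
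\[
\dot u^\sharp=\lambda u^\sharp+r,\qquad
|r|\le C\kappa\big((\delta^2+\eta)|u^\sharp|+\sqrt q\,d\big),\qquad
|\Omega^\sharp|\le C\kappa\big(|u^\sharp|+\sqrt q\,d\big).
\]
Because $u^\sharp$ is bounded and $\int^\infty\lambda=\infty$,
\[
u^\sharp(t)=-\int_t^\infty e^{-\int_t^s\lambda}\,r(s)\,ds .
\]
Also, $d(t)\le d(T)+\int_T^t|\Omega^\sharp|$.

Let $U$ and $D$ be the suprema over $t\ge T$ of $|u^\sharp(t)|$ and $d(t)$, each multiplied by the weight $\exp(-\frac{c_1}2\int_T^t\kappa)$. Both are finite. The last two relations and \eqref{kap} give
\[
U\le C(\delta^2+\eta)U+C\sqrt q\,D,\qquad D\le d(T)+CU+C\sqrt q\,D .
\]
For small $\delta$ and $\eta$, the first inequality yields $U\le C\sqrt q\,D$. For small $q$, the second then yields $D\le2d(T)$. This proves \eqref{cone}.
\end{proof}

We also need an elementary observation. There is an absolute constant $c_2>0$ such that a measurable set in $SO(3)$ is null if all pairs of its points satisfy
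\begin{equation}\label{null}
|R_1g-R_2g|\le c_2\dist(R_1,R_2).
\end{equation}
Indeed, on each of two closed hemispheres covering the sphere, choose a smooth map $\Gamma$ with $\Gamma(\gamma)g=\gamma$. Let $C_\Gamma$ be a common Lipschitz constant and take $c_2<1/C_\Gamma$. For each rotation $R_\psi$ about $g$, the slice $\{\Gamma(\gamma)R_\psi\}_\gamma$ contains at most one point of the set. Fubini's theorem gives the claim.

\emph{Case (i).} By \eqref{zb} and Lemma \ref{l3}, every nonconvergent solution is trapped after some integer $T$. The states $(\tilde R(T),z(T))$ of such solutions form a Borel set. For fixed $z(T)$, their attitudes satisfy \eqref{null} when $q$ is small, by \eqref{cone}. This set is therefore null. The gain is independent of the estimate, so the flow from time $0$ to time $T$ is locally bi-Lipschitz, and the corresponding initial errors form a null set. Taking the union over $T$ proves (i).

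\emph{Case (ii).} By \eqref{zb}, there is a time $T$, independent of small $q$, after which $|z|\le\eta$ for all admissible initial estimates. Every nonconvergent solution is trapped after this $T$. Take two of them with the same $z(0)$. On $[0,T]$, \eqref{cl}, \eqref{gb} and \eqref{diff} give
\[
|\Omega^\sharp|\le Cd,\qquad |\dot{\bar g}^\sharp|\le C|\bar g^\sharp|+Cq\,d(T).
\]
Gronwall's inequality gives $d(T)\le C_Td(0)$. Applying it backward in time and using \eqref{cone}, we obtain
\[
|\bar g^\sharp(0)|\le C_T\big(|\bar g^\sharp(T)|+q\,d(T)\big)\le C_T'\sqrt q\,d(0).
\]
For small $q$, the nonconvergent initial attitudes with a given $z(0)$ thus satisfy \eqref{null}. Since $(\tilde R(0),z(0),\hat p(0))$ are smooth coordinates on the initial estimates, Fubini's theorem proves (ii). \qed

\section{Proof of Theorem \ref{t2}}\label{apB}
Let $u:=\bar g-g$ and $\partial:=d/dt$. Since $e_\perp=\dot u/k_3$, the first two equations in \eqref{red} become
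\begin{equation}\label{lin}
\dot e=\tilde v-l_1e-\frac{k_1-l_1}{k_3}\dot u,\qquad
\dot{\tilde v}=-u-l_2e-\frac{k_2-l_2}{k_3}\dot u .
\end{equation}
Eliminating $\tilde v$ gives
\begin{equation}\label{lure}
\chi_h(\partial)u=\chi_v(\partial)(\dot u-k_3e),\qquad\text{where}\quad \dot u-k_3e=-k_3e_\parallel .
\end{equation}

\emph{(i)} By \eqref{lin}, the variables $e+\frac{k_1-l_1}{k_3}u$ and $\tilde v+\frac{k_2-l_2}{k_3}u$ obey a stable linear system driven by $u$, and $|u|\le2$. Every solution is therefore bounded, and so are all its derivatives.

Let $\xi$ solve $\chi_v(\partial)\xi=u$ with zero initial data. All derivatives of $\xi$ are bounded. By \eqref{lure},
\begin{equation}\label{xi}
\chi_h(\partial)\xi=-k_3e_\parallel+\varepsilon,\qquad \chi_v(\partial)\varepsilon=0,
\end{equation}
so $\varepsilon$ decays exponentially. Take the inner product of \eqref{xi} with $\dot u=\chi_v(\partial)\dot\xi$, which is orthogonal to $e_\parallel$:
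\[
(\dddot\xi+l_1\ddot\xi+l_2\dot\xi)^\top(\dddot\xi+k_1\ddot\xi+k_2\dot\xi+k_3\xi)=\dot u^\top\varepsilon .
\]
Write $\equiv$ for equality up to the derivative of a quadratic form in $(\xi,\dot\xi,\ddot\xi)$. Products of derivatives whose orders differ by an odd number are $\equiv0$. In addition, $\dddot\xi^\top\dot\xi\equiv-|\ddot\xi|^2$ and $\ddot\xi^\top\xi\equiv-|\dot\xi|^2$. Hence
\[
\dot u^\top\varepsilon\equiv|\dddot\xi|^2+\alpha|\ddot\xi|^2+\beta|\dot\xi|^2
\equiv|\dddot\xi+\sqrt\beta\,\dot\xi|^2+(\alpha+2\sqrt\beta)|\ddot\xi|^2 .
\]
The left side is integrable and the omitted quadratic form is bounded. By \eqref{crit}, both squares on the right are integrable. Barbalat's lemma gives $\ddot\xi\to0$, then $\dddot\xi\to0$, and then $\dot\xi\to0$.

It follows that $\chi_h(\partial)\xi-(k_3/l_2)u\to0$. Projecting \eqref{xi} orthogonally to $\bar g$ gives $(I_3-\bar g\bar g^\top)g\to0$, so $\bar g$ tends to $g$ or to $-g$. The stable linear system above then shows that the solution tends to the corresponding equilibrium.

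At the undesired equilibrium, $\bar g=-g$ and $e=2g/l_2$. Horizontal perturbations satisfy $\dot u-k_3e=(2k_3/l_2)u$ to first order. By \eqref{lure}, their characteristic polynomial is $\chi_h-(2k_3/l_2)\chi_v$. It is monic and equals $-k_3$ at zero, so it has a positive root. By (F2), almost every solution tends to the desired equilibrium, and it does so exponentially. The corrections are then integrable, so $\tilde R$ and $p-\tilde R\hat p$ have limits.

\emph{(ii)} Direct multiplication gives
\[
\operatorname{Im}\big(\chi_h(\mathrm i\varpi)\overline{\chi_v(\mathrm i\varpi)}\big)=\varpi f(\varpi^2),\qquad f(x):=x^2+\alpha x+\beta .
\]
Since $\chi_h$ is Hurwitz, $k_1k_2>k_3$, and so $f(k_2)=l_1(k_1k_2-k_3)>0$. The hypothesis on $l_2$ gives $\beta>0$ and $-\alpha/2\ge k_2$. If \eqref{crit} fails, $f$ therefore has a real root $\varpi^2>k_2$. At this frequency,
\[
\mu:=\frac{\chi_h(\mathrm i\varpi)}{\chi_v(\mathrm i\varpi)}=\frac{k_2-\varpi^2}{l_1}<0 .
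\]
Let $\bar g(t)$ be a unit vector rotating about $g$ at rate $\varpi$, with $g^\top\bar g=k_3/(k_3-\mu l_2)\in(0,1)$. Checking the horizontal and vertical components separately gives $\chi_h(\partial)u=\mu\chi_v(\partial)\bar g$. Define $k_3e:=\dot{\bar g}-\mu\bar g$, and define $\tilde v$ by the first equation in \eqref{lin}. Then $\dot{\bar g}=k_3e_\perp$ and \eqref{lure} holds, which implies the second equation in \eqref{lin}. This is the required periodic solution. \qed

\section{Proof of Theorem \ref{t3}}\label{apC}
\emph{(i)} Inequality \eqref{rule} is unchanged by a change of units, so take $|g|=1$. By \eqref{kal}, it is equivalent to $\tau:=k_3l_1/l_2^2\le2$. Put $y:=\sqrt{k_2/l_2}$. Since $q_z=q_a$, \eqref{kal} gives
\[
y^4=1+2\tau\frac{k_1}{l_1}>1,\qquad 1\le\frac{k_1}{l_1}=\sqrt{\frac{k_0^2+2k_2}{k_0^2+2l_2}}\le y .
\]
Thus $1+2\tau\le y^4\le1+4y$, which implies $1<y<1.7$. Furthermore,
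\[
\beta/l_2^2=y^2-\tau\ge\sqrt{1+2\tau}-\tau\ge\sqrt5-2,
\]
so $2\sqrt\beta>0.9\,l_2$. Finally, $k_1l_1\ge2\sqrt{k_2l_2}$ gives $\alpha\ge-l_2(y-1)^2>-0.49\,l_2$. Hence \eqref{crit} holds.

\emph{(ii)} Local stability holds because $\chi_h$ and $\chi_v$ are Hurwitz. The coefficients of $|\chi_h(\mathrm i\varpi)|^2$ are independent of $q_z$ and bounded for $q\le\bar q$. The same is therefore true of the roots of $\chi_h$ and of $k_1,k_2,k_3$.

Let $\epsilon:=l_2^{-1/2}$. As $q_z\to\infty$, \eqref{kal} gives $\epsilon\to0$ and $\epsilon l_1\to\sqrt2$. In the time $t/\epsilon$ and the variables $\mathsf e:=\epsilon k_3e$, $\mathsf v:=\epsilon^2k_3\tilde v$, system \eqref{red} becomes
\[
\bar g'=\mathsf e_\perp,\qquad
\mathsf e'=\mathsf v-\epsilon k_1\mathsf e_\perp-\epsilon l_1\mathsf e_\parallel,\qquad
\mathsf v'=\epsilon^3k_3(g-\bar g)-\epsilon^2k_2\mathsf e_\perp-\mathsf e_\parallel .
\]
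Uniformly on compact sets and for $q\le\bar q$, this vector field tends to
\begin{equation}\label{lim}
\bar g'=\mathsf e_\perp,\qquad \mathsf e'=\mathsf v-\sqrt2\,\mathsf e_\parallel,\qquad \mathsf v'=-\mathsf e_\parallel .
\end{equation}

Where $\varpi:=|\mathsf e_\perp|>0$, use the moving frame $b_1=\bar g$, $b_2=\mathsf e_\perp/\varpi$, $b_3=b_1\times b_2$. Write $\mathsf e=\ell b_1+\varpi b_2$ and $\mathsf v=\sum_jv_jb_j$. Along \eqref{lim}, one has $b_1'=\varpi b_2$ and $b_2'=-\varpi b_1+(v_3/\varpi)b_3$. The five scalar variables satisfy the closed system
\begin{gather*}
\ell'=\varpi^2+v_1-\sqrt2\,\ell,\qquad \varpi'=v_2-\ell\varpi,\\
v_1'=\varpi v_2-\ell,\qquad v_2'=-\varpi v_1+v_3^2/\varpi,\qquad v_3'=-v_2v_3/\varpi .
\end{gather*}
The point $(\ell,\varpi,v_1,v_2,v_3)=(2^{-1/2},1,0,2^{-1/2},0)$ is an equilibrium. Its linearization has characteristic polynomial
\[
\Big(s+\frac1{\sqrt2}\Big)\Big(s^4+\frac3{\sqrt2}s^3+5s^2+3\sqrt2\,s+2\Big).
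\]
The quartic has positive coefficients $a_1,\dots,a_4$, and $a_1a_2a_3=45>27=a_3^2+a_1^2a_4$. It is therefore Hurwitz.

Choose a quadratic Lyapunov function for this equilibrium, and a small closed sublevel set contained in $\{\varpi>\frac12\}$ on whose boundary its derivative is negative. The corresponding set $\mathcal K$ in the variables $(\bar g,\mathsf e,\mathsf v)$ is the product of this ellipsoid with the space $SO(3)$ of frames. It is compact with nonempty interior, and \eqref{lim} points strictly inward on its boundary. The same holds for the rescaled system when $\epsilon$ is small, so $\mathcal K$ is forward invariant.

On $\mathcal K$, one has $|\dot{\bar g}|=\varpi/\epsilon\ge\frac12\sqrt{l_2}$. Hence $|e|\ge\sqrt{l_2}/(2k_3)$ for all time, and the filter does not converge. \qed

\end{document}
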